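\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\half}{\tfrac12}
\newcommand{\R}{\mathbb R}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\title[Monotone Optimal Paths for Ginzburg-Landau]{Monotone Optimal Paths and One-Sided Error Bounds for an Optimally Controlled Ginzburg-Landau Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The least action needed to drive the real Ginzburg-Landau (Allen-Cahn) equation from one energy minimizer to the other in a given time is studied, with zero Dirichlet data on a bounded domain of any dimension. The quartic potential is continued with quadratic growth outside an interval containing the wells. Every optimal path is shown to be strictly monotone in time, and this is used to determine the sign of the time discretization error. For $N\ge2$ steps shorter than twice the reaction time scale, $1-1/N$ times the backward Euler value is a lower bound for the exact action. For small steps, and a fixed end point or a large terminal penalty, the backward Euler value lies strictly below the time-continuous value and the forward Euler value strictly above it, as Sandberg observed numerically. These two inequalities hold uniformly on all fine meshes of a convergent order-preserving spatial discretization, the forward one under the usual parabolic step restriction.
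\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper concerns the shape of the optimal switching paths of the real Ginzburg-Landau equation, and the sign of the error made when their cost is computed with an Euler method. It continues the work of Sandberg \cite{Sandberg}, who studied convergence rates in one space dimension. His computations suggested that the forward method gives too large a value and the backward method too small a value. We prove this, under conditions stated below, by means of a maximum principle for optimal paths.

Let $\Omega\subset\R^d$ be bounded, open and connected, let $V(s)=(s^2-1)^2/4$, and let $\eta$ be space-time white noise. A standard model of thermally activated switching is
\begin{equation*}
\varphi_t=\delta\Delta\varphi-\delta^{-1}V'(\varphi)+\sqrt\varepsilon\,\eta,\qquad \varphi=0\ \text{on }\partial\Omega .
\end{equation*}
We assume throughout that the lowest eigenvalue of $A=-\delta^2\Delta$ is less than one. The energy is then minimized by a function $\varphi_+>0$ and by $\varphi_-=-\varphi_+$. For $d=1$ and small $\varepsilon$, the probability of passing from $\varphi_-$ to the vicinity of $\varphi_+$ in a given time is governed by the minimum of the action
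\begin{equation*}
\frac12\iint\big(\varphi_t-\delta\Delta\varphi+\delta^{-1}V'(\varphi)\big)^2\,dx\,dt;
\end{equation*}
see \cite{FJL}. The minimization makes sense for every $d$. It was carried out numerically in \cite{ERV}, and its sharp interface limit is the subject of \cite{KORV,MR}. Any trial path gives an upper bound for the minimum. To conclude that switching is unlikely one needs a lower bound.

From now on time is measured in units of $\delta$. With $f=V'$ and $F(u)=Au+f(u)$, the controlled equation is
\begin{equation}\label{eq:flow}
\varphi_t+F(\varphi)=p,\qquad \varphi(0)=\varphi_-,
\end{equation}
and the value to be computed is
\begin{equation}\label{eq:value}
S(T,K)=\inf_p\Big\{\frac12\int_0^T\|p\|^2dt+g(\varphi(T))\Big\},\qquad g(u)=K\|u-\varphi_+\|^2 .
\end{equation}
Here $0<K\le\infty$. The case $K=\infty$ stands for the constraint $\varphi(T)=\varphi_+$, and $S(T,\infty)$ is the minimal action. For $\tau=T/N$ and $u^0=\varphi_-$, the forward ($\theta=0$) and backward ($\theta=1$) Euler values are
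\begin{equation}\label{eq:dvalue}
\begin{gathered}
S^\theta_\tau(T,K)=\inf_{u^1,\dots,u^N\in D(A)}\Big\{\frac\tau2\sum_{n=0}^{N-1}\|p^n\|^2+g(u^N)\Big\},\\
p^n=\frac{u^{n+1}-u^n}{\tau}+F(u^{n+\theta}).
\end{gathered}
\end{equation}
The optimality conditions of \eqref{eq:dvalue} are the two Symplectic Euler methods of \cite{Sandberg}. To return to the variables of that paper, multiply all times by $\delta$, divide $K$ and all values by $\delta$, and change the sign of $\varphi$. In particular $\tau=\Delta t/\delta$.

As in \cite{Sandberg}, the potential is changed for large arguments. We take $f$ smooth and odd, with $f(s)=s^3-s$ on an interval containing $[-1,1]$, and with $f''$ compactly supported and nonnegative on $[0,\infty)$. Then $-1\le f'\le\Lambda$ for some $\Lambda\ge2$, and $f(s)/s$ is strictly increasing for $s>0$. The change has no effect on $S(T,K)$; see Remark \ref{rem:quartic}.

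There are three main results. The first, Theorem \ref{thm:monotone}, says that for all $T$ and $K$ every optimal path satisfies the pointwise inequality
\begin{equation}\label{eq:intro1}
\varphi_t>\big|\delta^2\Delta\varphi-V'(\varphi)\big|,\qquad 0\le t<T .
\end{equation}
So the optimal control has one sign, the path never overshoots, and no domain wall ever moves backwards, however many walls are nucleated.

The second, Theorem \ref{thm:lower}, is a lower bound for the action that contains no unknown constant:
\begin{equation}\label{eq:intro2}
\Big(1-\frac1N\Big)S^1_\tau(T,K)\le S(T,\infty)\qquad\text{for all }K,\ N\ge2\text{ and }\tau<2 .
\end{equation}

The third, Theorem \ref{thm:bracket}, confirms Sandberg's observation. Fix $\Omega$, $\delta$ and $T$, and replace $A$ by a convergent order-preserving discretization $A_h$, such as the finite differences used in \cite{Sandberg}. There is $c>0$ such that
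\begin{equation}\label{eq:intro3}
S^1_\tau(T,K)+c\tau\le S(T,K)\le S^0_\tau(T,K)-c\tau
\end{equation}
for all small $h$ and $\tau$ and all large $K\le\infty$. The three values, and the states $\varphi_\pm$, refer to the same mesh. The right inequality is proved under the restriction $\tau\|A_h\|\le\gamma$, for any fixed $\gamma<2$. We also identify the leading error coefficient. On the way we show that, for small steps and under the same restriction, the relative error is at most $C\tau$ with $C$ independent of $\delta$, $T$, $K$, $\Omega$ and the mesh (Theorem \ref{thm:error}).

All statements concern global minimizers. We make no claim about the sign of the spatial error, about finite elements with a consistent mass matrix, or about the forward method without a step restriction.

The first order estimate in \cite{Sandberg} rests on an assumed bound for the discrete gradients, and its constants come from Gr\"onwall's lemma. For ordinary differential equations, convergence of minimum action methods is proved in \cite{WYZ}, and order one for the $\theta$-method with additive noise in \cite{HJS1}. Convergence of fully discrete methods for stochastic PDEs with a one-point observation is proved in \cite{HJS2}. We know of no earlier result on the sign of the error, or on monotonicity of minimizers over a finite time interval. For the uncontrolled equation it is classical that an orbit starting at a subsolution increases \cite{Sattinger}; see \cite{LW} for a recent numerical study. The integral identity in Theorem \ref{thm:sign} is a form of one that Liu, Lou, Peng and Zhou \cite[formula (12)]{LLPZ} found for principal eigenvalues of time-periodic parabolic operators. It becomes available here because of \eqref{eq:intro1}.

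\emph{Notation:} The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and those of $L^2(0,T;L^2(\Omega))$ are $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle$. We write $u^+=\max(u,0)$. Pointwise statements hold almost everywhere.

\emph{Outline:} Section \ref{sec:prelim} introduces a family of regularized control problems and derives their optimality system. Monotonicity, and the sign it forces on the error coefficient, are proved in Section \ref{sec:monotone}. Section \ref{sec:time} contains the bound \eqref{eq:intro2} and the error expansion. The inequalities \eqref{eq:intro3} are obtained in Section \ref{sec:space}.

\section{Preliminaries}\label{sec:prelim}
The Laplacian and its discretizations are treated together. An operator $A$ on a space $H$, with bilinear form $a$, is called \emph{admissible} if its lowest eigenvalue is less than one and it is of one of the following kinds.
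\begin{itemize}
\item[(C)] $H=L^2(\Omega)$ and $a(u,u)=\delta^2\|\nabla u\|^2$ on $W=H^1_0(\Omega)$.
\item[(D)] $H=W\subset L^2(\Omega)$ consists of the functions that take constant values $u_i$ on finitely many disjoint cells of positive measure and vanish elsewhere, and
\[
a(u,u)=\sum_{i<j}a_{ij}(u_i-u_j)^2+\sum_i a_iu_i^2 .
\]
Here $a_{ij},a_i\ge0$, some $a_i$ is positive, and the graph with edges $\{a_{ij}>0\}$ is connected. Pointwise statements refer to the cells.
\end{itemize}
Case (D) is what we mean by an order-preserving discretization. In both cases $A$ is self-adjoint and positive definite with compact inverse. For $u\in W$ and constants $k\ge0$,
\begin{equation}\label{eq:markov}
z=(u-k)^+\in W\qquad\text{and}\qquad a(u,z)\ge a(z,z).
\end{equation}
For $t>0$, the operator $e^{-tA}$ maps nonnegative nonzero functions to strictly positive ones, which are continuous in case (C); see \cite{Davies}. Everything below is stated for an admissible $A$. The energy is $E(u)=\half a(u,u)+\int V(u)\,dx$.

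\begin{lemma}\label{lem:equilibrium}
The equation $F(u)=0$ has exactly one nonnegative nonzero solution $\varphi_+$. It minimizes $E$, it satisfies $0<\varphi_+\le1$, and the operator $A+\varphi_+^2-1$ is nonnegative. If $u\in D(A)$ and $F(u)\le0$ on $\{u>\varphi_+\}$, then $u\le\varphi_+$.
\end{lemma}
\begin{proof}
By \eqref{eq:markov} we have $a(|u|,|u|)\le a(u,u)$, so $E$ has a nonnegative minimizer. It is nonzero because the lowest eigenvalue of $A$ is less than one.

Let $\psi$ be any nonnegative nonzero solution. Testing with $(\psi-1)^+$ gives $\psi\le1$, and then $\psi=(A+1)^{-1}\big((2-\psi^2)\psi\big)>0$. The operator $A+\psi^2-1$ has a nonnegative ground state, which cannot be orthogonal to its null vector $\psi$. The operator is therefore nonnegative. If $F(u)\le0$ on $\{u>\psi\}$ and $z=(u-\psi)^+$, then
\[
0\ge(F(u)-F(\psi),z)\ge a(z,z)+\int(\psi^2-1)z^2+\int_{\{z>0\}}uz\Big(\frac{f(u)}u-\frac{f(\psi)}\psi\Big).
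\]
The last integrand is positive, so $z=0$. This also proves uniqueness.
\end{proof}

The backward Euler method will be compared with a continuous problem in which $F$ is replaced by its Yosida approximation \cite{Brezis}. Let $0<\kappa<1$. The functional $\half\|u-w\|^2+\kappa E(u)$ is strictly convex in $u$, so for $w\in H$ the equation $u+\kappa F(u)=w$ has a unique solution $u=J_\kappa w\in D(A)$. Set
\[
F_\kappa=F\circ J_\kappa=(I-J_\kappa)/\kappa,\qquad J_0=I,\qquad F_0=F .
\]
Note that $J_\kappa\varphi_\pm=\varphi_\pm$. For a function $b$ with $-1\le b\le\Lambda$, put
\[
R[b]=\big(I+\kappa(A+b)\big)^{-1},\qquad L[b]=(A+b)R[b].
\]
The operator $R[b]$ is self-adjoint with norm at most $(1-\kappa)^{-1}$, and it preserves positivity by \eqref{eq:markov}. We have $L[b]=(I-R[b])/\kappa$ for $\kappa>0$ and $L[b]=A+b$ for $\kappa=0$. If $b$ is the mean of $f'$ between $J_\kappa w$ and $J_\kappa\tilde w$, then
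\begin{equation}\label{eq:difference}
J_\kappa\tilde w-J_\kappa w=R[b](\tilde w-w),\qquad F_\kappa(\tilde w)-F_\kappa(w)=L[b](\tilde w-w).
\end{equation}
For $\kappa>0$ the map $F_\kappa$ is thus Lipschitz continuous on $H$. As $\tilde w\to w$, the function $b$ tends to $f'(J_\kappa w)$ boundedly and in measure, so $L[b]$ converges strongly. Hence $F_\kappa$ has the G\^ateaux derivative $L[f'(J_\kappa w)]$, and the chain rule holds along curves in $H^1(0,T;H)$. Moreover $J_\kappa$ maps bounded sets into bounded subsets of $D(A)$, so $w_j\rightharpoonup w$ implies $J_\kappa w_j\to J_\kappa w$.

Let $X_\kappa=H^1(0,T;H)$ for $\kappa>0$, and $X_0=H^1(0,T;H)\cap L^2(0,T;D(A))$. We use the following standard facts \cite{LM}. The solution of $y_t+Ay=\phi$ belongs to $X_0$ if $\phi\in L^2(0,T;H)$ and $y(0)\in W$. The space $X_0$ embeds in $C([0,T];W)$, and compactly in $C([0,T];H)$. For $y,z\in X_0$ we have $\frac d{dt}a(y,z)=(y_t,Az)+(Ay,z_t)$.

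A \emph{path} is a function $w\in X_\kappa$ with $w(0)=\varphi_-$. To it we associate
\[
G=F_\kappa(w),\qquad p=w_t+G,\qquad q=w_t-G,\qquad L=L[f'(J_\kappa w)].
\]
Thus $p$ is the control, and $-q$ is the control needed to traverse the path backwards. Define
\begin{equation}\label{eq:kvalue}
S_\kappa(T,K)=\inf_w\big\{\half\|p\|_T^2+g(w(T))\big\},\qquad 0\le\kappa<1,
\end{equation}
so that $S_0=S$. Each $p\in L^2(0,T;H)$ is the control of exactly one path. By the compactness properties above, weak convergence of controls implies weak convergence of paths in $X_\kappa$. The infimum is therefore attained, also when $g$ is replaced by a nonnegative convex continuous function.

With $u=J_\kappa w$ we have $w=u+\kappa G$, and so
\[
\langle w_t,G\rangle=E(u(T))-E(\varphi_-)+\tfrac\kappa2\|G(T)\|^2\ge0,
\]
where the last term is absent if $\kappa=0$. Expanding the square gives
\begin{equation}\label{eq:energy}
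\|w_t\|_T^2+\|G\|_T^2\le\|p\|_T^2,\qquad\text{with equality if }w(T)=\varphi_+ .
\end{equation}

\begin{lemma}\label{lem:positive}
Let $-1\le b(t)\le\Lambda$. If $y\in X_\kappa$ satisfies $y_t+L[b(t)]y\ge0$ and $y(0)\ge0$, then $y\ge0$. If $\kappa=0$, then also $y(t)\ge e^{-t(A+\Lambda)}y(0)$.
\end{lemma}
\begin{proof}
Let $z=(-y)^+$. By \eqref{eq:markov} when $\kappa=0$, and by the positivity of $R[b]$ when $\kappa>0$, we have $(L[b]y,z)\le(1-\kappa)^{-1}\|z\|^2$. Hence $\half\frac d{dt}\|z\|^2\le(1-\kappa)^{-1}\|z\|^2$, and $z=0$. For $\kappa=0$ it follows that $y_t+(A+\Lambda)y\ge0$, which gives the last claim.
\end{proof}

For $K<\infty$ we shall also use the one-sided terminal cost
\begin{equation}\label{eq:onesided}
\tilde g(u)=K\|(\varphi_+-u)^+\|^2\le g(u).
\end{equation}

\begin{lemma}\label{lem:system}
Let $w$ be a minimizer in \eqref{eq:kvalue}. Then $p,q\in X_\kappa$ and
\begin{equation}\label{eq:system}
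p_t=Lp,\qquad q_t=-Lq,\qquad p(0)=q(0).
\end{equation}
Furthermore $p(T)=-g'(w(T))$ if $K<\infty$, and $p(T)=q(T)$ if $K=\infty$. For $K<\infty$ the same holds with $\tilde g$ in place of $g$.
\end{lemma}
\begin{proof}
The first variation gives
\begin{equation}\label{eq:variation}
\langle p,y_t+Ly\rangle+\big(g'(w(T)),y(T)\big)=0
\end{equation}
for $y\in X_\kappa$ with $y(0)=0$. If $K=\infty$, we require $y(T)=0$ and omit the last term. For $\kappa>0$ the operator $L$ is bounded, and the statements about $p$ follow. Since $q=p-2G$ and $G_t=Lw_t$, we get $q_t=L(p-2w_t)=-Lq$. Also $p=q$ whenever $w=\varphi_\pm$.

For $\kappa=0$ the same argument applies to the coefficients in an orthonormal eigenbasis of $A$, with eigenvalues $\mu_k$. The coefficients $p_k,q_k$ belong to $H^1(0,T)$, satisfy the stated boundary conditions, and solve
\[
p_k'-\mu_kp_k=(f'(w)p)_k,\qquad q_k'+\mu_kq_k=-(f'(w)q)_k .
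\]
If $K<\infty$, the terminal value of $p$ lies in $W$, so $p\in X_0$. Then $q(0)=p(0)\in W$, so $q\in X_0$. If $K=\infty$, square the two equations, add and integrate. The cross terms give $\mu_k[q_k^2-p_k^2]_0^T=0$, and summation over $k$ shows that $p,q\in X_0$.
\end{proof}

In particular $G=(p-q)/2\in X_\kappa$. For $\kappa=0$ this gives $Aw\in H^1(0,T;H)$, so that $w(t)\in D(A)$ for every $t$.

\section{Monotonicity of optimal paths}\label{sec:monotone}
The Euler-Lagrange equation of the action is of fourth order in space, and the condition $w(T)=\varphi_+$ says nothing directly about the sign of $p(T)$. We get around this with the cost \eqref{eq:onesided}, for which $p(T)\ge0$ is automatic. By \eqref{eq:system}, positivity travels back to $t=0$ with $p$ and returns to $t=T$ with $q$. There it prevents the path from overshooting, so that the one-sided problem is the original one.

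\begin{thm}\label{thm:monotone}
Let $T>0$, $0<K\le\infty$ and $0\le\kappa<1$. Every minimizer $w$ in \eqref{eq:kvalue} satisfies $p\ge0$ and $q\ge0$, that is,
\[
w_t\ge|F_\kappa(w)| ,
\]
and $\varphi_-\le w\le\varphi_+$. If $\kappa=0$, then $p(t)>0$ and $q(t)>0$ for $0\le t<T$.
\end{thm}
\begin{remark}\label{rem:quartic}
Minimizers take values in $[-1,1]$, so $S(T,K)$ is the same for all modifications of the potential. It is also the infimum for the unmodified quartic potential over paths with $\varphi^3\in L^2$. Indeed, by dominated convergence the cost of such a path is the limit of its costs for modifications that begin further and further out.
\end{remark}
\begin{proof}
\emph{Step 1.} Let $K<\infty$, and let $w$ be a minimizer for the terminal cost $\tilde g$. Then $p(T)=2K(\varphi_+-w(T))^+\ge0$. Lemma \ref{lem:positive}, applied backwards in time, gives $p\ge0$. Since $q(0)=p(0)$, it then gives $q\ge0$. On the set $Z=\{w(T)>\varphi_+\}$ we have $p(T)=0$, and therefore
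\begin{equation}\label{eq:sub}
2G(T)=p(T)-q(T)\le0\qquad\text{on }Z .
\end{equation}
Let $u=J_\kappa w(T)$, so that $F(u)=G(T)$ and $w(T)=u+\kappa G(T)$. A point where $u>\varphi_+$ and $G(T)>0$ would belong to $Z$, contrary to \eqref{eq:sub}. Lemma \ref{lem:equilibrium} thus gives $u\le\varphi_+$. On $Z$ we now have $w(T)\le u\le\varphi_+$, so $Z$ is a null set.

It follows that $\tilde g(w(T))=g(w(T))$. As $\tilde g\le g$, the minimum for $\tilde g$ equals $S_\kappa(T,K)$. Every minimizer for $g$ is then a minimizer for $\tilde g$, and so has $p,q\ge0$ and $w(T)\le\varphi_+$.

\emph{Step 2.} We claim that $S_\kappa(T,K)\to S_\kappa(T,\infty)$ as $K\to\infty$. Since $S_\kappa(T,K)\le S_\kappa(T,\infty)<\infty$, the optimal controls are bounded and the end points tend to $\varphi_+$. A weak limit of the controls thus steers to $\varphi_+$, and the claim follows by lower semicontinuity.

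Let now $w$ be any minimizer for $K=\infty$, with control $p$, and let $\tilde w$ be the path with control $p^+$. By \eqref{eq:difference} and Lemma \ref{lem:positive} we have $\tilde w\ge w$, so $\tilde g(\tilde w(T))=0$. By Step 1, $\half\|p^+\|_T^2\ge S_\kappa(T,K)$ for every finite $K$. Hence $\|p^+\|_T\ge\|p\|_T$, which means that $p\ge0$. As before, $q\ge0$.

For all $K$, the bounds on $w$ now follow from $w_t=(p+q)/2\ge0$.

\emph{Step 3.} Let $\kappa=0$. If $p(T)=0$, then $p\equiv0$ and $w\equiv\varphi_-$. This contradicts the terminal condition, whether $K$ is finite or not. Lemma \ref{lem:positive} now gives
\begin{equation}\label{eq:strict}
p(t)\ge e^{-(T-t)(A+\Lambda)}p(T)>0,\qquad q(t)\ge e^{-t(A+\Lambda)}p(0)>0
\end{equation}
for $0\le t<T$.
\end{proof}

Gr\"onwall's lemma bounds the linearized flow by $e^T$, which in the original variables is exponential in $1/\delta$. Over a complete optimal transition there is in fact no amplification at all.

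\begin{cor}
Let $\varphi$ be a minimizer for $S(T,\infty)$, and let $U:y(0)\mapsto y(T)$ be the solution operator of $y_t+Ay+f'(\varphi)y=0$ on $H$. Then $\|U\|=1$.
\end{cor}
\begin{proof}
By \eqref{eq:system}, $Up(0)=q(T)=p(T)$ and $U^*p(T)=p(0)$. So the positivity preserving operator $U^*U$ fixes the positive function $p(0)$. If $|z|\le cp(0)$ for a constant $c$, then $|(U^*U)^nz|\le cp(0)$ for all $n$, and the spectral measure of $z$ is supported in $[0,1]$. Such $z$ are dense in $H$.
\end{proof}

The leading term of the discretization error will turn out to be a multiple of
\[
Q(w)=-\langle p,G_t\rangle .
\]

\begin{thm}\label{thm:sign}
Let $K=\infty$ and $0\le\kappa<1$. Every minimizer in \eqref{eq:kvalue} satisfies $Q(w)\ge0$. For $\kappa=0$,
\begin{align}
Q(w)&=\frac{\delta^2}4\int_0^T\!\!\int_\Omega pq\,\Big|\nabla\log\frac pq\Big|^2dx\,dt&&\text{in case \textup{(C)},}\label{eq:QC}\\
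Q(w)&=\frac14\int_0^T\sum_{i<j}a_{ij}(p_iq_j-p_jq_i)\log\frac{p_iq_j}{p_jq_i}\,dt&&\text{in case \textup{(D)},}\label{eq:QD}
\end{align}
and $Q(w)>0$ provided $\varphi_+$ is not constant. In case \textup{(C)} it never is.
\end{thm}
\begin{remark}
The function $q$, followed by $p$ in reversed time, is a positive $2T$-periodic solution of a linear parabolic equation. From this point of view \eqref{eq:QC} is the identity of \cite{LLPZ}. We give a direct proof, which also covers $\kappa>0$ and needs no boundary regularity.
\end{remark}
\begin{proof}
\emph{Step 1.} By \eqref{eq:system}, $(p,q)$ is constant in time. Since $p=q$ at both ends, $2\langle p,Lp\rangle=\|p(T)\|^2-\|p(0)\|^2=0$. With $G_t=L(p+q)/2$ we obtain
\begin{equation}\label{eq:Qpq}
Q(w)=-\half\langle Lp,q\rangle .
\end{equation}

\emph{Step 2.} For $0<\epsilon<1$ put
\[
p_\epsilon=p+\epsilon q,\qquad q_\epsilon=q+\epsilon p,\qquad s_\epsilon=\log(p_\epsilon/q_\epsilon),
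\]
with $s_\epsilon=0$ where $p=q=0$. By Theorem \ref{thm:monotone} this is well defined and $|s_\epsilon|\le|\log\epsilon|$. As a function of $(p,q)$ in the closed quadrant, $p_\epsilon q_\epsilon s_\epsilon$ is homogeneous of degree two and has a Lipschitz gradient. It vanishes at $t=0$ and $t=T$, so by the chain rule
\[
0=\iint(s_\epsilon+1)q_\epsilon(Lp-\epsilon Lq)+(s_\epsilon-1)p_\epsilon(\epsilon Lp-Lq).
\]
The terms with an explicit factor $\epsilon$ are $O(\epsilon|\log\epsilon|)$. By \eqref{eq:Qpq},
\begin{equation}\label{eq:Qlimit}
4Q(w)=\lim_{\epsilon\to0}\iint s_\epsilon\,(qLp-pLq).
\end{equation}

\emph{Step 3.} Let $\kappa>0$. At a fixed time, $\kappa(qLp-pLq)=pRq-qRp$, where $R=R[f'(J_\kappa w)]$. This function has integral zero and vanishes where $p=q=0$. Elsewhere
\[
s_\epsilon=\log\epsilon+\int_0^\infty\mathbf 1_{\{p>cq\}}\,\sigma'(c)\,dc,\qquad \sigma(c)=\log\frac{c+\epsilon}{1+\epsilon c},
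\]
and $\sigma'>0$. For $z=p-cq$, the positivity and symmetry of $R$ give
\[
\int_{\{z>0\}}(pRq-qRp)=\int_{\{z>0\}}(zRq-qRz)\ge(z^+,Rq)-(q,Rz^+)=0 .
\]
Hence $Q(w)\ge0$.

\emph{Step 4.} Let $\kappa=0$. The functions $s_\epsilon p$ and $s_\epsilon q$ are Lipschitz functions of $(p,q)$ vanishing at the origin, so they belong to $W$. The spatial integral in \eqref{eq:Qlimit} is $a(p,s_\epsilon q)-a(q,s_\epsilon p)$. In case (C), $p$ and $q$ are locally bounded away from zero by \eqref{eq:strict}, and this equals
\[
\delta^2\int\nabla s_\epsilon\cdot(q\nabla p-p\nabla q)=\delta^2(1-\epsilon^2)\int\frac{|q\nabla p-p\nabla q|^2}{p_\epsilon q_\epsilon}.
\]
In case (D) it equals $\sum_{i<j}a_{ij}(p_iq_j-p_jq_i)(s_{\epsilon,i}-s_{\epsilon,j})$. Both expressions are nonnegative and increase as $\epsilon$ decreases, the second because $\sigma'$ does. Monotone convergence gives \eqref{eq:QC} and \eqref{eq:QD}.

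\emph{Step 5.} Suppose that $\kappa=0$ and $Q(w)=0$. By connectedness, $p/q$ depends only on $t$. Then $(pq)_t=qLp-pLq=0$, so $p(t)$ and $q(t)$ are multiples of the fixed function $\sqrt{pq}$. The same is true of $w_t$ and $G$. Since $\int_0^Tw_t\,dt=2\varphi_+$, that function is a multiple of $\varphi_+$. Thus $w=\beta(t)\varphi_+$, with $\beta$ increasing from $-1$ to $1$, and
\[
G=F(\beta\varphi_+)=(\beta^3-\beta)\varphi_+^3
\]
is a multiple of $\varphi_+$. Hence $\varphi_+$ is constant. By the Poincar\'e inequality this cannot happen in case (C).
\end{proof}

\section{Discretization in time}\label{sec:time}
We first integrate the inequality $Q\ge0$ with respect to $\kappa$.

\begin{lemma}\label{lem:yosida}
The value $S_\kappa(T,\infty)$ is nonincreasing in $\kappa\in[0,1)$.
\end{lemma}
\begin{proof}
Write $S_\kappa=S_\kappa(T,\infty)$. Let $w$ be a minimizer for $\kappa$, and let $\kappa<\kappa'<1$. The path $w'=w+(\kappa'-\kappa)G=J_\kappa w+\kappa'G$ has the same end points as $w$, and $F_{\kappa'}(w')=G$. Its control is $p+(\kappa'-\kappa)G_t$. By Theorem \ref{thm:sign},
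\begin{equation}\label{eq:kstep}
S_{\kappa'}\le S_\kappa+\half(\kappa'-\kappa)^2\|G_t\|_T^2 .
\end{equation}
On an interval $[\kappa_1,\kappa_2]\subset(0,1)$ the maps $F_\kappa$ have a common Lipschitz constant $\ell$, so $\half\|G_t\|_T^2\le\ell^2S_\kappa$ by \eqref{eq:energy}. Dividing the interval into $m$ equal parts gives $S_{\kappa_2}\le(1+\ell^2/m^2)^mS_{\kappa_1}$. Letting $m\to\infty$, we find $S_{\kappa_2}\le S_{\kappa_1}$. Finally, \eqref{eq:kstep} with $\kappa=0$ shows that $\limsup_{\kappa_1\to0}S_{\kappa_1}\le S_0$.
\end{proof}

For a sequence $y^n$ we write $Dy^n=(y^{n+1}-y^n)/\tau$.

\begin{thm}\label{thm:lower}
Let $N\ge2$, $0<\tau<2$ and $T=N\tau$. Then, for $0<K\le\infty$,
\[
S^1_\tau(T,K)\le S(T-\tau,\infty)\le\frac N{N-1}\,S(T,\infty).
\]
\end{thm}
\begin{remark}
The sequences constructed in the proof lie between $\varphi_-$ and $\varphi_+$, by Theorem \ref{thm:monotone} and \eqref{eq:difference}. The theorem therefore holds for the unmodified quartic potential too. Averaging over translates of a grid, as in Step 2, is a familiar device; see e.g.\ \cite{Gobbino}.
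\end{remark}
\begin{proof}
Since $S^1_\tau(T,K)\le S^1_\tau(T,\infty)$, we may take $K=\infty$.

\emph{Step 1.} Let $\kappa=\tau/2$, and let $w$ be a minimizer for $S_\kappa(T-\tau,\infty)$. Extend it by $\varphi_-$ for $t<0$ and by $\varphi_+$ for $t>T-\tau$. For $0<s<\tau$ and $0\le n\le N$ set
\[
w^n=w(n\tau-s),\qquad u^n=J_\kappa w^n,\qquad G^n=F(u^n)=G(n\tau-s).
\]
Then $u^0=\varphi_-$, $u^N=\varphi_+$ and $u^n=w^n-\frac\tau2G^n$. The backward Euler control of $\{u^n\}$ is
\[
Du^n+G^{n+1}=Dw^n+\bar G^n,\qquad \bar G^n=\half(G^n+G^{n+1}).
\]
Since $F$ is odd, the reflected sequence $\{-u^{N-n}\}$ also joins $\varphi_-$ to $\varphi_+$. Its controls, listed in reverse order, are
\[
Du^n-G^n=Dw^n-\bar G^n .
\]
The mean of the two costs contains no cross term. Using $G^0=G^N=0$ we get
\begin{align*}
S^1_\tau(T,\infty)&\le\frac\tau2\sum_{n=0}^{N-1}\big(\|Dw^n\|^2+\|\bar G^n\|^2\big)\\
&\le\frac12\int_0^{T-\tau}\|w_t\|^2dt+\frac\tau2\sum_{n=1}^{N-1}\|G(n\tau-s)\|^2 .
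\end{align*}

\emph{Step 2.} The average of the last term over $s\in(0,\tau)$ is $\half\int_0^{T-\tau}\|G\|^2dt$. By \eqref{eq:energy} and Lemma \ref{lem:yosida},
\[
S^1_\tau(T,\infty)\le S_\kappa(T-\tau,\infty)\le S(T-\tau,\infty).
\]

\emph{Step 3.} Compress a minimizer for $S(T,\infty)$ linearly to the interval $[0,T-\tau]$. This multiplies the first term in \eqref{eq:energy} by $N/(N-1)$ and decreases the second, which proves the remaining inequality.
\end{proof}

We turn to the expansion of the error. Fix $0<\gamma<2$ and assume
\begin{equation}\label{eq:step}
\tau\le\frac{2-\gamma}{2\Lambda},\qquad\text{and, if }\theta=0,\qquad \tau\|A\|\le\gamma .
\end{equation}
The forward method is thus considered only in case (D). The infimum in \eqref{eq:dvalue} is attained, by finite dimensionality if $\theta=0$ and by the compactness of $J_\tau$ if $\theta=1$. In the rest of the paper, $C$ denotes constants that depend \emph{only on $\Lambda$ and $\gamma$}, and the arguments $T,K$ of the values are omitted.

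For a sequence $\{u^n\}$ put $v^n=Du^n$, $G^n=F(u^n)$ and $p^n=v^n+G^{n+\theta}$. A sequence $y^n$ is identified with the step function equal to $y^n$ on $(t_n,t_{n+1})$, where $t_n=n\tau$. On the last interval we set $Dp=Dv=0$. Define
\begin{gather*}
Q_\tau(u)=-\langle p,DG\rangle,\\
M(u)=\|v\|_T^2+\|p\|_T^2+\|Dv\|_T^2+\|Dp\|_T^2+\|DG\|_T^2 .
\end{gather*}

\begin{lemma}\label{lem:regularity}
Let $0<K\le\infty$. Every minimizer $\varphi$ in \eqref{eq:value} satisfies
\[
\|\varphi_t\|_T^2+\|p\|_T^2+\|\varphi_{tt}\|_T^2+\|A\varphi_t\|_T^2+\|G_t\|_T^2\le CS .
\]
Under \eqref{eq:step}, every minimizer $u$ in \eqref{eq:dvalue} satisfies $M(u)\le CS^\theta_\tau$.
\end{lemma}
\begin{proof}
\emph{Step 1.} For the continuous problem, $\varphi_t$ and $p$ are bounded by \eqref{eq:energy}. We have
\[
G_t+AG=Ap+r_1,\qquad p_t=Ap+r_2,
\]
where $r_1=f'(\varphi)\varphi_t$ and $r_2=f'(\varphi)p$ satisfy $\|r_i\|_T^2\le CS$. Since $G(0)=0$,
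\begin{equation}\label{eq:maxreg}
\|G_t\|_T+\|AG\|_T\le C\|Ap+r_1\|_T .
\end{equation}
Integrating $\frac d{dt}a(p,G)$ gives
\begin{equation}\label{eq:duality}
\|Ap\|_T^2=a(p(T),G(T))-\langle r_1,Ap\rangle-\langle r_2,AG\rangle .
\end{equation}
If $K=\infty$, then $G(T)=0$. Otherwise let $z=\varphi_+-\varphi(T)$. Then $p(T)=2Kz$ and $G(T)=-(A+b)z$ with $|b|\le\Lambda$, so
\begin{equation}\label{eq:terminal}
a(p(T),G(T))=-2K(Az,Az+bz)\le\half\Lambda^2K\|z\|^2\le\half\Lambda^2S .
\end{equation}
Together these give $\|Ap\|_T^2\le CS+C\sqrt S\,\|Ap\|_T$, and so $\|Ap\|_T^2\le CS$. This bounds $p_t$ and $G_t$, and then $\varphi_{tt}=p_t-G_t$ and $A\varphi_t=G_t-r_1$.

\emph{Step 2.} For the discrete problem, Taylor's formula and \eqref{eq:step} give
\[
E(u^{n+1})-E(u^n)\le\tau(G^{n+\theta},v^n)+\tfrac\tau2(\gamma+\Lambda\tau)\|v^n\|^2 .
\]
For $\theta=1$ the second order term containing $A$ is nonpositive and has been dropped. Insert $G^{n+\theta}=p^n-v^n$, sum over $n$ and use $E(u^N)\ge E(u^0)$. This yields $\frac{2-\gamma}4\|v\|_T^2\le\langle p,v\rangle$, so $\|v\|_T^2\le CS^\theta_\tau$.

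\emph{Step 3.} Variation of $u^n$ shows that $p^{n-\theta}\in D(A)$ and
\begin{equation}\label{eq:dadjoint}
Dp^{n-1}=\big(A+f'(u^n)\big)p^{n-\theta},\qquad 1\le n\le N-1 .
\end{equation}
If $K<\infty$, variation of $u^N$ gives $p^{N-1}\in D(A)$ and
\[
p^{N-1}+\theta\tau\big(A+f'(u^N)\big)p^{N-1}=p^N:=2K(\varphi_+-u^N).
\]
If $K=\infty$ and $\theta=1$, then $p^{N-1}=v^{N-1}\in D(A)$. In all cases, therefore, every $p^n$ and $G^n$ belongs to $D(A)$. Put $r_1^n=(f(u^{n+1})-f(u^n))/\tau$ and $r_2^n=f'(u^{n+\theta})p^n$. Then $\|r_i\|_T^2\le CS^\theta_\tau$ and
\begin{equation}\label{eq:dG}
DG^n+AG^{n+\theta}=Ap^n+r_1^n,\qquad G^0=0 .
\end{equation}
The argument of Step 2, with the energy $\half a(G,G)$, gives
\[
\|DG\|_T+\|AG^{\cdot+\theta}\|_T\le C\|Ap+r_1\|_T .
\]
Take the inner product of \eqref{eq:dG} with $\tau Ap^n$, sum by parts and use \eqref{eq:dadjoint}. The result is
\[
\|Ap\|_T^2=a(p^N,G^N)-\langle r_1,Ap\rangle-\langle r_2,AG^{\cdot+\theta}\rangle,
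\]
where the first term on the right is absent if $K=\infty$. These are the counterparts of \eqref{eq:maxreg} and \eqref{eq:duality}, and \eqref{eq:terminal} holds with $z=\varphi_+-u^N$ and $S^\theta_\tau$ in place of $S$. Hence $Ap$ and $DG$ are bounded as in Step 1. So are $Dp$, by \eqref{eq:dadjoint}, and $Dv^n=Dp^n-DG^{n+\theta}$.
\end{proof}

\begin{lemma}\label{lem:consistency}
Let $u^0,\dots,u^N\in D(A)$, let $\hat u$ be their piecewise linear interpolant, and let $\hat p=\hat u_t+F(\hat u)$. Then
\[
\Big|\half\|p\|_T^2-\half\|\hat p\|_T^2-(\half-\theta)\tau Q_\tau(u)\Big|\le C(1+T^{-1})\tau^2M(u).
\]
\end{lemma}
\begin{proof}
For $t=t_n+\sigma\tau$ with $0<\sigma<1$ we have $\hat p=p^n+(\sigma-\theta)\tau DG^n+r$, where
\[
r=\sigma\tau v^n\int_0^1\big(f'(u^n+s\sigma\tau v^n)-f'(u^n+s\tau v^n)\big)\,ds .
\]
Clearly $\|r\|_T\le C\tau\|v\|_T$. After expanding $\|\hat p\|_T^2$, it only remains to estimate $\langle p,r\rangle$.

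The function $Y(s)=\int_0^s|f''|$ is nondecreasing and bounded by $\Lambda+1$, and $|r|\le\tau v^n\big(Y(u^{n+1})-Y(u^n)\big)$. Fix $x$ and put $m^n=|p^n|v^n$. Summation by parts gives
\begin{align*}
\int_0^T|pr|\,dt&\le\tau^2\sum_{n=0}^{N-1}m^n\big(Y(u^{n+1})-Y(u^n)\big)\\
&\le C\tau^2\Big(\frac\tau T\sum_{n=0}^{N-1}|m^n|+\sum_{n=0}^{N-2}|m^{n+1}-m^n|\Big),
\end{align*}
since the last parenthesis also bounds $\max_n|m^n|$. Now use
\[
|m^{n+1}-m^n|\le\tau\big(|Dp^n||v^{n+1}|+|p^n||Dv^n|\big),
\]
integrate in $x$, and apply the Cauchy-Schwarz inequality.
\end{proof}

\begin{thm}\label{thm:error}
Assume \eqref{eq:step} and let $0<K\le\infty$. For any minimizers $\varphi$ in \eqref{eq:value} and $u$ in \eqref{eq:dvalue},
\begin{equation}\label{eq:expansion}
(\half-\theta)\tau Q_\tau(u)-\varrho\ \le\ S^\theta_\tau-S\ \le\ (\half-\theta)\tau Q(\varphi)+\varrho,
\end{equation}
where $\varrho=C(1+T^{-1})\tau^2S$. Moreover $|S^\theta_\tau-S|\le C\tau S$.
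\end{thm}
\begin{proof}
\emph{Step 1.} Let $p$ and $G$ belong to $\varphi$. Consider the sequence $\tilde u^n=\varphi(t_n)$, with discrete control $\tilde p$. Its difference quotients are averages of derivatives, so Lemma \ref{lem:regularity} gives $\|\tilde p-p\|_T\le C\tau\sqrt S$ and $M(\tilde u)\le CS$. Since $Q_\tau(\tilde u)=-\langle\tilde p,G_t\rangle$, we also have $|Q_\tau(\tilde u)-Q(\varphi)|\le C\tau S$.

Let $\varphi+y$ be the piecewise linear interpolant of $\tilde u$, and $\hat p$ its control. Then $y(0)=y(T)=0$, and the usual interpolation estimates give
\[
\|y_t\|_T+\|Ay\|_T\le C\tau\sqrt S,\qquad\|y\|_T\le C\tau^2\sqrt S .
\]
Hence $\|\hat p-p\|_T^2\le C\tau^2S$. By \eqref{eq:variation},
\[
\langle p,\hat p-p\rangle=\big\langle p,f(\varphi+y)-f(\varphi)-f'(\varphi)y\big\rangle\le2\Lambda\|p\|_T\|y\|_T\le C\tau^2S .
\]
Thus $\|\hat p\|_T^2\le\|p\|_T^2+C\tau^2S$. The terminal cost is unchanged, so Lemma \ref{lem:consistency} gives the right inequality in \eqref{eq:expansion}. Since $|Q(\varphi)|\le CS$ and $\tau\le T$, it follows that $S^\theta_\tau\le(1+C\tau)S$.

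\emph{Step 2.} By Lemma \ref{lem:regularity} and Step 1, $|Q_\tau(u)|\le M(u)\le CS$. The interpolant of $u$ is a path, so its cost is at least $S$. Lemma \ref{lem:consistency} now gives the left inequality in \eqref{eq:expansion}, and with it $S^\theta_\tau\ge(1-C\tau)S$.
\end{proof}

\section{Discretization in space and time}\label{sec:space}
It remains to pass to the limit in $Q_\tau(u)$, uniformly in the mesh and the penalty. Fix $T$ and an admissible operator $A$ on $H$. Admissible operators $A_h$ on subspaces $H_h\subset H$ are said to \emph{converge} to $A$ if
\[
\|A_h^{-1}P_h-A^{-1}\|\to0\qquad\text{as }h\to0,
\]
where $P_h$ is the orthogonal projection onto $H_h$. The choice $A_h=A$ is allowed. The range of $A^{-1}$ is dense, so $P_h\to I$ strongly. The problem for $A_h$ is always posed with the states $\varphi_\pm$ that belong to $A_h$.

In the next lemma, a time step equal to zero refers to the continuous problem \eqref{eq:value}, with $Q_0=Q$.

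\begin{lemma}\label{lem:compact}
Let $A_j$ converge to $A$, let $K_j\to K\in(0,\infty]$, and let $\tau_j\to0$, where $\tau_j\ge0$ and $A_j$ satisfy \eqref{eq:step}. Let $u_j$ be minimizers of the corresponding problems. Then the optimal values converge to $S(T,K)$. Along a subsequence, $Q_{\tau_j}(u_j)\to Q(\varphi)$ for some minimizer $\varphi$ for $S(T,K)$.
\end{lemma}
\begin{proof}
Write $B_j=A_j^{-1}P_j$, and let $\psi_j$ be the positive equilibrium for $A_j$.

\emph{Step 1.} We show that $\psi_j\to\varphi_+$. Since $\psi_j=-B_jf(\psi_j)$ and $0\le\psi_j\le1$, the sequence is precompact, and every limit is a nonnegative zero of $F$. Suppose that a subsequence tends to zero. Let $e$ be a normalized eigenfunction for the lowest eigenvalue $\mu$ of $A$, and let $e_j=\mu B_je$, so that $e_j\to e$. Along the subsequence, Lemma \ref{lem:equilibrium} gives
\[
0\le(A_je_j,e_j)+\int(\psi_j^2-1)e_j^2\to\mu-1<0,
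\]
a contradiction. Every limit is therefore $\varphi_+$.

\emph{Step 2.} Let $\phi$ be a minimizer for $S(T,K)$, and recall that $A\phi\in H^1(0,T;H)$. Put
\[
\phi_j=B_jA\phi+(2t/T-1)d_j,\qquad d_j=\psi_j-B_jA\varphi_+ .
\]
Then $\phi_j(0)=-\psi_j$ and $\phi_j(T)-\psi_j=B_jA(\phi(T)-\varphi_+)$, which is zero if $K=\infty$. By Step 1, both $d_j$ and $A_jd_j=P_jf(\varphi_+)-f(\psi_j)$ tend to zero. The cost of $\phi_j$ therefore tends to $S(T,K)$. By Theorem \ref{thm:error}, the optimal values have upper limit at most $S(T,K)$.

\emph{Step 3.} Let $\hat u_j$ and $\hat G_j$ be the piecewise linear interpolants of $u_j^n$ and $G_j^n$, or the functions themselves if $\tau_j=0$. By Lemma \ref{lem:regularity}, the sequences $\hat u_j$, $\hat G_j$ and $z_j=A_j\hat u_j$ are bounded in $H^1(0,T;H)$. Pass to a subsequence along which all three converge weakly, with $z_j\rightharpoonup z$. As $A^{-1}$ is compact, $\hat u_j=B_jz_j\to\varphi:=A^{-1}z$ in $C([0,T];H)$. The interpolants of $f(u_j^n)$ then tend to $f(\varphi)$, so $\hat G_j\rightharpoonup G=F(\varphi)$ in $H^1(0,T;H)$. The controls $p_j$ differ from $\partial_t\hat u_j+\hat G_j$ by $O(\tau_j)$ in $\|\cdot\|_T$, so they converge weakly to the control $p$ of the path $\varphi$.

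If $K<\infty$, the terminal costs converge to $g(\varphi(T))$. If $K=\infty$, they are nonnegative and bounded, so that $\varphi(T)=\varphi_+$. By lower semicontinuity and Step 2, $\varphi$ is a minimizer, the values converge, and $\|p_j\|_T\to\|p\|_T$. Thus $p_j\to p$ strongly, and
\[
Q_{\tau_j}(u_j)=-\langle p_j,\partial_t\hat G_j\rangle\to-\langle p,G_t\rangle=Q(\varphi).
\]
The argument applies to every subsequence, so the whole sequence of values converges.
\end{proof}

With constant data, the lemma shows that the values of $Q$ on the minimizers for $S(T,K)$ form a compact set. Denote its least and greatest elements by $Q_{\min}(K)$ and $Q_{\max}(K)$. Neither uniqueness nor nondegeneracy of minimizers is assumed.

\begin{thm}\label{thm:bracket}
Fix $T>0$ and an admissible operator $A$.

\textup{(i)} For $0<K\le\infty$, as $\tau\to0$,
\[
S^1_\tau=S-\frac\tau2Q_{\max}(K)+o(\tau),
\]
and in case \textup{(D)} also
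\[
S^0_\tau=S+\frac\tau2Q_{\min}(K)+o(\tau).
\]

\textup{(ii)} Assume that $\varphi_+$ is not constant, as is always so in case \textup{(C)}. Then $Q_{\min}(\infty)>0$. Let $A_h$ converge to $A$, let $0<\gamma<2$, and let $0<c<\half Q_{\min}(\infty)$. There are $h_0,\tau_0>0$ and $K_0<\infty$ such that, for $h\le h_0$, $\tau\le\tau_0$ and $K_0\le K\le\infty$, the values for $A_h$ satisfy
\begin{align}
S^1_\tau&\le S-c\tau,\label{eq:below}\\
S^0_\tau&\ge S+c\tau\qquad\text{if }\tau\|A_h\|\le\gamma .\label{eq:above}
\end{align}
\end{thm}
\begin{remark}
The forward inequality cannot hold for every number of steps. For $N=1$ and $K=\infty$ both Euler values equal $2\|\varphi_+\|^2/T$, which is strictly less than $S$ by \eqref{eq:energy}. The assumption on $\varphi_+$ cannot be dropped either, since \eqref{eq:QD} vanishes for a single cell. The sign observed in \cite{Sandberg} is thus caused by the spatial structure of the transition.
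\end{remark}
\begin{proof}
\emph{Step 1.} Divide \eqref{eq:expansion} by $\tau$. On the right, choose $\varphi$ with $Q(\varphi)=Q_{\min}(K)$ if $\theta=0$, and with $Q(\varphi)=Q_{\max}(K)$ if $\theta=1$. On the left, every limit point of $Q_\tau(u)$ lies in $[Q_{\min}(K),Q_{\max}(K)]$ by Lemma \ref{lem:compact}. This proves (i).

\emph{Step 2.} The minimum $Q_{\min}(\infty)$ is attained, so it is positive by Theorem \ref{thm:sign}. Suppose that \eqref{eq:above} fails along a sequence with $h_j\to0$, $\tau_j\to0$ and $K_j\to\infty$. The values are bounded by Lemma \ref{lem:compact}, so $\varrho/\tau_j\to0$. The left inequality in \eqref{eq:expansion} then gives
\[
\limsup_{j\to\infty}Q_{\tau_j}(u_j)\le2c<Q_{\min}(\infty)
\]
for the discrete minimizers $u_j$. This contradicts Lemma \ref{lem:compact}. If \eqref{eq:below} fails along such a sequence, the right inequality in \eqref{eq:expansion} gives $\limsup Q(\varphi_j)\le2c$ for the time-continuous minimizers $\varphi_j$. This contradicts the same lemma, applied with time steps zero.
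\end{proof}

We end by stating the result for the schemes of \cite[Section 5]{Sandberg}, in the variables used there.

\begin{cor}
Let $\Omega=(0,1)$, and fix $\delta<1/\pi$, the switching time and $0<\gamma<2$. Discretize in space by second differences on a uniform grid, with the discrete energy minimizers as $\varphi_\pm$. There is $c>0$ such that the following holds for all small $\Delta x$ and $\Delta t$ and all large $K\le\infty$. The backward Euler value is at least $c\Delta t$ below the time-continuous value on the same grid. If $4\delta\Delta t\le\gamma\Delta x^2$, the forward Euler value is at least $c\Delta t$ above it.
\end{cor}
\begin{proof}
Let $h=\Delta x$, and take cells of length $h$ centered at the interior nodes $x_i$. The operator $A_h$, which is $-\delta^2$ times the second difference quotient, is of kind (D). Its lowest eigenvalue is at most $\delta^2\pi^2<1$, and $\tau\|A_h\|\le4\delta\Delta t/\Delta x^2$. The kernel of $A^{-1}$ is $k(x,y)=\delta^{-2}(\min(x,y)-xy)$. The kernel of $A_h^{-1}P_h$ equals $k(x_i,x_j)$ on the product of cells $i$ and $j$, and is zero elsewhere. It converges uniformly to $k$, so Theorem \ref{thm:bracket} applies.
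\end{proof}

\end{document}
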